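\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,framed,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\Top}{Top}
\newcommand{\dif}{\,\mathrm{d}}

\title{One Lottery for All Convex Costs in Metric Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metric voting, voters and candidates lie in an unknown metric space, and a winner must be chosen from the voters' rankings alone. Charikar, Ramakrishnan, Wang, and Wu showed that a lottery can approximate the optimal \emph{average} distance within a factor of $2.753$, below the factor $3$ that limits deterministic rules. The best published factor is now $2.1248$.

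We strengthen their theorem from the average of the distances to their distribution. We show that every election has a lottery with the following property. For every consistent metric $d$, every candidate $i$, and every convex nondecreasing function $\varphi$, a random voter $v$ and the random winner $j$ satisfy
\[
\E\,\varphi(d(v,j))\;\le\;\tfrac{5}{12}\E\,\varphi(d(v,i))+\tfrac{7}{12}\E\,\varphi(3\,d(v,i)).
\]
The weight $7/12\approx0.583$ cannot be lowered below $0.556$. It follows that a single rule has distortion below $3$ for the $\ell_q$ norm of the distances for every finite $q\ge1$, and is within a factor $13/12$ of optimal for each such $q$. For $q=2$ its distortion is at most $2.381$, against a lower bound of $\sqrt5$. The same rule has the optimal fairness ratio $3$ in expectation. For the average alone our bound is $13/6$, which improves on $2.753$ but not on $2.1248$. The rule is a random-size stable lottery, and the analysis can be checked by hand.
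\end{abstract}

\section{Introduction}

A collective decision rarely affects everyone equally. Wherever a town builds its clinic, some residents will live next door and others will face a long trip. Two sites with the same average travel time can be very different if one of them puts most of the travel on a minority. How much this should matter is a question of values, and the designer of a voting rule may not know the answer in advance.

The \emph{metric distortion} framework of Anshelevich, Bhardwaj, Elkind, Postl, and Skowron \cite{ABEPS18} is a natural setting for this issue. Voters and candidates are points of a metric space, and a voter's cost for a candidate is the distance between them. A voting rule sees only how each voter orders the candidates. Its distortion is the worst-case ratio between the social cost of its choice and that of the best candidate. Usually, the social cost is the average of the voters' costs.

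\paragraph{Randomization and the average cost.}
The best distortion of a deterministic rule is exactly $3$ \cite{ABEPS18,GHS20,KK22}. Random Dictatorship also achieves $3$ \cite{AP17,FFG16}, and for several years no randomized rule was known to do better. Charikar, Ramakrishnan, Wang, and Wu \cite{CRWW24} crossed this barrier with a rule of distortion $2.753$. Frank \cite{Fra26} and Ye \cite{Ye26} lowered the bound to $5/2$. Using generalizations of stable lotteries and computer-assisted proofs, Shah \cite{Sha26} reached $2.1361$, and Cai, Frank, Hastings, Ramakrishnan, Wang, and Ye \cite{CFHRWY26} reached $2.1248$. No rule can do better than $2.1126$ \cite{CR22}.

\paragraph{The barrier of 3 for other costs.}
Social costs that are sensitive to inequality include the $\ell_q$ norms of the voters' costs and the sum of the $k$ largest costs. The worst distortion over all choices of $k$ is the \emph{fairness ratio} of Goel, Krishnaswamy, and Munagala \cite{GKM17}. Deterministic rules handle all of these costs at once: Plurality Matching has fairness ratio $3$, and hence distortion at most $3$ for every monotone symmetric norm \cite{GHS20}.

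The gains from randomization do not transfer so easily. Distortion $D$ for the average implies distortion $D+2$ for every monotone symmetric norm \cite{GHK18}, which gives $4.1248$ for the rule of \cite{CFHRWY26}. Some loss in this implication is unavoidable. A lottery can have distortion at most $2.07$ for the average and more than $3$ for $\ell_q$ with large $q$ (Proposition~\ref{prop:example}). So it is conceivable that lotteries achieve a nearly optimal average only at the expense of the worst-off voters.

\begin{question}
Can one voting rule be nearly optimal for the average cost, nearly optimal for every $\ell_q$ cost, and as fair as the best deterministic rule?
\end{question}

We show that it can. The answer follows from a single inequality about the distribution of a random voter's cost.

\begin{theorem}\label{thm:main}
Every election has a lottery $p$ over its candidates with the following property. For every consistent metric $d$, every candidate $i$, and every convex nondecreasing $\varphi\colon[0,\infty)\to\mathbb R$,
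\begin{equation}\label{eq:main}
\E_{j\sim p}\E_{v}\,\varphi(d(v,j))\;\le\;\frac5{12}\E_v\,\varphi(d(v,i))+\frac7{12}\E_v\,\varphi(3\,d(v,i)),
\end{equation}
where $v$ is a uniformly random voter.
\end{theorem}

In words, take any candidate and triple each voter's cost for it with probability $7/12$. Our lottery is at least as good as the result, for every convex way of charging for distance. The choice $\varphi(y)=y$ gives distortion $13/6$, so Theorem~\ref{thm:main} implies the main theorem of \cite{CRWW24}. By the same choice and the lower bound of \cite{CR22}, the weights $(\frac5{12},\frac7{12})$ cannot be replaced by $(1-\lambda,\lambda)$ for any $\lambda<0.5563$.

\begin{corollary}\label{cor:norms}
There is a voting rule that simultaneously has
\begin{enumerate}[label=(\alph*)]
\item distortion at most $\bigl(\frac{5+7\cdot3^q}{12}\bigr)^{1/q}<3$ for the $\ell_q$ norm, for every $1\le q<\infty$;
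\item distortion at most $\min\{3,\,1+\frac{7n}{6k}\}$ for the sum of the $k$ largest of the $n$ voters' costs, for every $k$.
\end{enumerate}
In particular, it has distortion at most $13/6$ for the average and fairness ratio at most $3$.
\end{corollary}

Appendix~\ref{app:lb} shows that (a) is within a factor $13/12$ of optimal for every $q$. It also shows that (b) is exactly optimal when $n$ is even and $k\le n/2$. Some values are listed below.

\begin{center}
\begin{tabular}{l|cccc|c}
 & $\ell_2$ & $\ell_3$ & $\ell_4$ & $\ell_{10}$ & fairness ratio\\\hline
Best deterministic rule & $3$ & $3$ & $3$ & $3$ & $3$\\
This paper & $2.381$ & $2.529$ & $2.628$ & $2.843$ & $3$\\
Lower bound for all rules & $2.236$ & $2.410$ & $2.530$ & $2.799$ & $3$
\end{tabular}
\end{center}

We do not improve the constant $2.1248$ for the average alone. Our advance over \cite{Sha26,CFHRWY26} is in the range of costs that the guarantee covers.

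We know of no previously stated bound below $3$ for any $q>1$, although some can be extracted from earlier work. Interpolating from the average gives such bounds for small $q$, and they are better than ours when $q$ is very close to $1$. Also, an analysis that proves distortion $5/2$ separately at each distance threshold, as we understand those of \cite{Fra26,Ye26} to do, yields fairness ratio $3$ and the bound $1+2(3/4)^{1/q}$ for $\ell_q$. The latter is about $2.73$ for $q=2$, and it exceeds our bound for every finite $q$.

\subsection{Our Techniques and Voting Rule}

\paragraph{The One-or-Eight Lottery.}
Our rule chooses a lottery that no challenger defeats with probability more than $1/3$ in a simple game. The challenger faces either one or eight independent draws from the lottery, and a random voter picks her favorite. This is a random-size stable lottery in the sense of Shah \cite{Sha26}, and a $g$-stable lottery in the sense of Cai et al.\ \cite{CFHRWY26}. Only the choice of parameters is ours.

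\paragraph{Corrections that vanish on average.}
As in the biased metric framework \cite{CR22,CRWW24}, we study the set of candidates within distance $t$ of the benchmark $i$, for each threshold $t$. From \cite{CFHRWY26,Sha26} we take the idea of bounding each voter's cost up to a correction whose average is nonpositive by stability. The description of a set by two cutoffs in a voter's ranking, and the accompanying rearrangement step, follow \cite{Sha26}.

\paragraph{Three ranges of thresholds.}
It is enough to prove \eqref{eq:main} for the functions $\varphi(y)=\max\{y-\theta,0\}$. The difficulty is that a voter within distance $\theta/3$ of $i$ now contributes nothing to the right side. Her ranking may still disagree with the order of distances from $i$, and the analysis of the average charges for every such disagreement.

Our main idea is to treat three ranges of thresholds differently. Below $2\theta/3$ we use no correction. Above $2\theta$ we use the correction suited to the average. In between we use a second correction, which also depends on how highly the voter ranks $i$ itself. The middle range then absorbs the errors left by the other two.

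\paragraph{Verification by hand.}
Each correction rests on an inequality in three variables. A convexity argument removes one variable from both inequalities, and what remains reduces to elementary facts about polynomials in one variable.

\subsection{Further Related Work}

Stable lotteries generalize Maximal Lotteries \cite{Fis84} and were introduced for committee selection by Cheng, Jiang, Munagala, and Wang \cite{CJMW20}. Charikar, Ramakrishnan, Tan, and Wang \cite{CRTW25} brought them to metric distortion. The use of a general function of rank, and the rank line of Section~\ref{sec:line}, come from Charikar, Lassota, Ramakrishnan, Vetta, and Wang \cite{CLRVW25}. The median cost was studied in \cite{ABEPS18,AP17}. It is not convex, and our theorem does not address it.

\section{Preliminaries and Notation}

\paragraph{Elections.}
An election consists of a set $V$ of $n$ voters, a set $C$ of $m$ candidates, and a strict ranking $\succ_v$ of $C$ for each voter $v$. We write $\E_v$ for the average over voters. A \emph{lottery} $p$ is a probability distribution on $C$, and $p(I)=\sum_{j\in I}p_j$. A \emph{voting rule} assigns a lottery to every election. We write $y_+=\max\{y,0\}$.

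\paragraph{Metrics.}
A metric $d$ on $V\cup C$ may put distinct points at distance zero. It is \emph{consistent} with the election if $j\succ_v k$ implies $d(v,j)\le d(v,k)$. The cost vector of candidate $j$ is $d_j=(d(v,j))_{v\in V}$.

\paragraph{Distortion and fairness.}
A rule has \emph{distortion at most $D$ for a norm $N$} if, in every election, its lottery $p$ satisfies
\[
\E_{j\sim p}N(d_j)\le D\cdot N(d_i)
\]
for every consistent $d$ and every $i\in C$. The usual distortion is the case of the $\ell_1$ norm. Let $\Top_k(y)$ be the sum of the $k$ largest entries of a nonnegative vector $y$. A rule has \emph{fairness ratio} at most $D$ if it has distortion at most $D$ for every $\Top_k$.

\section{Thresholds on the Rank Line}\label{sec:line}

Fix a lottery $p$. For a voter $v$ and a candidate $j$, let
\[
u_v(j)=p(\{k: j\succ_v k\})
\qquad\text{and}\qquad
B_v(j)=[u_v(j),\,u_v(j)+p_j).
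\]
The blocks $B_v(j)$ partition $[0,1)$, with the voter's preferred candidates on the right. This is her \emph{rank line}. For $I\subseteq C$, let $B_v(I)$ be the union of the blocks of its members.

Now fix a consistent metric $d$ and a benchmark candidate $i$. We abbreviate
\[
\delta_v=d(v,i)\qquad\text{and}\qquad u_v^*=u_v(i).
\]
For a threshold $t\ge0$, define
\[
I_t=\{j\in C: d(i,j)\le t\},\qquad s(t)=1-p(I_t),\qquad a_v(t)=\min_{j\in I_t}u_v(j).
\]
Thus $a_v(t)$ is the probability that $v$ ranks the winner below all of $I_t$. It is a step function of $t$ that vanishes once $I_t=C$. For $t<0$ we set $a_v(t)=1$. The next lemma is our only use of the triangle inequality in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:line}
Let $v$ be a voter, $t\ge0$, and $r\ge2\delta_v$. Then
\begin{enumerate}[label=(\alph*)]
\item $\Pr_{j\sim p}[d(v,j)>\delta_v+t]\le a_v(t)\le u_v^*$;
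\item $[a_v(t-r),1)\subseteq B_v(I_t)\subseteq[a_v(t),1)$, and hence $a_v(t)\le s(t)\le a_v(t-r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be $v$'s least preferred member of $I_t$. Every $j\succeq_v k$ has $d(v,j)\le d(v,k)\le\delta_v+t$, and the other candidates have total probability $a_v(t)$. Since $i\in I_t$, we also have $a_v(t)\le u_v^*$. This proves (a).

The second inclusion in (b) holds by the definition of $a_v(t)$, and the first is trivial if $t<r$. If $t\ge r$, let $k'$ be $v$'s least preferred member of $I_{t-r}$. Every $j\succeq_v k'$ satisfies
\[
d(i,j)\le\delta_v+d(v,j)\le\delta_v+d(v,k')\le2\delta_v+(t-r)\le t.
\]
These candidates therefore lie in $I_t$, and their blocks cover $[a_v(t-r),1)$. Comparing lengths gives the last claim.
\end{proof}

\section{The One-or-Eight Lottery}\label{sec:rule}

We now define the rule, starting with the game behind it.

\begin{framed}
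\begin{center}\textbf{Challenging a lottery $p$ with a candidate $j$}\end{center}
\begin{itemize}
\item With probability $\frac47$, draw one candidate from $p$. Otherwise, draw eight independently.
\item A uniformly random voter picks her favorite among $j$ and the draws. Ties between copies of the same candidate are broken uniformly.
\item The challenge succeeds if she picks the challenger.
\end{itemize}
\begin{center}\textbf{The One-or-Eight Lottery}\end{center}
\begin{itemize}
\item Output any lottery against which every challenge succeeds with probability at most $\frac13$.
\end{itemize}
\end{framed}

We call such a lottery \emph{stable}. The following notation is fixed for the rest of the paper:
\[
\lambda=\frac7{12},\qquad e(u)=\frac34u^8,\qquad h(u)=u-\lambda+e(u),\qquad
K(u)=-\int_0^uh=\frac{7u-6u^2-u^9}{12}.
\]
On $[0,1]$, the function $h$ increases from $-\lambda$ to $2\lambda$. We have $K(0)=K(1)=0$, and $0<K(u)\le\lambda u$ for $0<u<1$.

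Break ties by placing each copy of a candidate uniformly in its block, and a challenger $j$ with $p_j=0$ at the point $u_v(j)$. The draws are then uniform on the rank line. A challenger at position $u$ succeeds with probability $\frac47u+\frac37u^8=\frac13+\frac47h(u)$. So $p$ is stable exactly when every candidate $j$ has
\[
\score_p(j):=\E_v\int_0^1h\bigl(u_v(j)+yp_j\bigr)\dif y\le0.
\]
The next proposition is a special case of results in \cite{Sha26,CFHRWY26}. We include the short proof.

\begin{proposition}\label{prop:stable}
Every election has a stable lottery. For every stable lottery, every $j\in C$, and every $I\subseteq C$,
\[
\E_v\,h(u_v(j))\le0\qquad\text{and}\qquad\E_v\int_{B_v(I)}h=0.
\]
\end{proposition}

\begin{proof}
For any lottery, $p_j\score_p(j)=\E_v\int_{B_v(j)}h$. Hence $\sum_jp_j\score_p(j)=\int_0^1h=0$.

Map $p$ to the set of lotteries supported on the maximizers of $\score_p$. This set is nonempty and convex, and the map has a closed graph because scores are continuous in $p$. By Kakutani's theorem there is a fixed point. At a fixed point, the maximum score equals $\sum_jp_j\score_p(j)=0$, so the lottery is stable.

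Now let $p$ be any stable lottery. Since $h$ is increasing, $\E_vh(u_v(j))\le\score_p(j)\le0$. The terms $p_j\score_p(j)$ are nonpositive and sum to zero, so each is zero. Summing over $j\in I$ completes the proof.
\end{proof}

We will prove that every stable lottery satisfies Theorem~\ref{thm:main}.

\section{Two Corrections for a Single Threshold}\label{sec:single}

Fix a stable lottery $p$, a consistent metric $d$, and a benchmark $i$, with the notation of Section~\ref{sec:line}. Define
\[
M(u)=\min\{e(u),\lambda\}\qquad\text{and}\qquad\psi(u)=u+M(u)-\lambda.
\]
Both functions are nondecreasing on $[0,1]$. Moreover, $M(0)=0$, $M(1)=\lambda$, and $\psi(u)\le\min\{h(u),1\}$. The goal of this section is the following pair of inequalities.

\begin{proposition}\label{prop:single}
There are step functions $\Phi_v,\Gamma_v\colon[0,\infty)\to\mathbb R$, one pair for each voter, that vanish for large $t$ and satisfy $\E_v\Phi_v(t)\le0$ and $\E_v\Gamma_v(t)\le0$ for all $t$. For every voter $v$, every $t\ge0$, and every $r\ge2\delta_v$, they satisfy
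\begin{align}
a_v(t)+M(a_v(t))&\le\Phi_v(t)+M(a_v(t-r)),\label{eq:first}\\
a_v(t)+M(a_v(t))&\le\Gamma_v(t)+\mathbf 1[t<r]\cdot\bigl(\lambda-\tfrac12\psi(u_v^*)\bigr).\label{eq:second}
\end{align}
\end{proposition}

The first inequality is enough for the average cost. The advantage of the second is that for $t\ge r$ it charges the voter nothing beyond the correction.

We need three facts about our polynomials, which are proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $0<s<1$ and $s\le b\le1$.
\begin{enumerate}[label=(\alph*)]
\item $sK(1-s)\le\lambda K(s)$.
\item If $K(s)\le s(1-s)$, then $s\bigl(K(b-s)-K(b)\bigr)\le K(s)\,e(b)$.
\item $\bigl(2\lambda+h(s)\bigr)\bigl(K(b-s)-K(b)\bigr)\le K(s)\,h(b)$.
\end{enumerate}
\end{lemma}

For $0<s<1$, the two corrections use the positive multipliers
\[
c_1(s)=\max\Bigl\{\frac{s}{K(s)},\frac1{1-s}\Bigr\}
\qquad\text{and}\qquad
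c_2(s)=\frac{2\lambda+h(s)}{2K(s)}=\frac{s+\lambda+e(s)}{2K(s)}.
\]

\begin{lemma}\label{lem:scalar}
Let $0<s<1$ and $0\le a\le s\le b\le1$. Put $T=\int_a^{a+b-s}h+\int_b^1h$. Then
\[
a+e(a)-c_1(s)T\le M(b)
\qquad\text{and}\qquad
a+e(a)-c_2(s)T\le\tfrac12h(b).
\]
\end{lemma}

\begin{proof}
Let $\Delta=b-s$, and for $c>0$ let $Q_c=a+e(a)-cT$. Since $e(a+y)\ge e(a)+e(y)$, we have $h(a+y)\ge a+e(a)+h(y)$. Integrating over $y\in[0,\Delta]$ and using $\int_b^1h=K(b)$ gives
\begin{equation}\label{eq:Q}
Q_c\le(1-c\Delta)\bigl(a+e(a)\bigr)+c\bigl(K(\Delta)-K(b)\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:large}
Q_c\le c\bigl(K(b-s)-K(b)\bigr)\qquad\text{if }c\Delta\ge1.
\end{equation}
If instead $c\Delta\le1$, the right side of \eqref{eq:Q} is largest at $a=s$. There it equals
\[
s+e(s)-cK(s)+c\int_0^\Delta\bigl(e(s+y)-e(s)-e(y)\bigr)\dif y.
\]
As $e$ is convex and nonnegative, the integral is at most $\frac\Delta2(e(b)-e(s))$. Therefore
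\begin{equation}\label{eq:small}
Q_c\le s-cK(s)+\frac{e(s)+e(b)}2\qquad\text{if }c\Delta\le1.
\end{equation}

\emph{The multiplier $c=c_2(s)$.} If $c\Delta\le1$, then \eqref{eq:small} gives $Q_c\le\frac12(s-\lambda+e(b))\le\frac12h(b)$. If $c\Delta\ge1$, the bound $Q_c\le\frac12h(b)$ follows from \eqref{eq:large} and Lemma~\ref{lem:poly}(c).

\emph{The multiplier $c=c_1(s)$.} We first show that $Q_c\le\lambda$. The derivative of $T$ in $b$ is $h(a+b-s)-h(b)\le0$, so it suffices to consider $b=1$. There $c\Delta=c(1-s)\ge1$, and \eqref{eq:large} gives $Q_c\le cK(1-s)$. This is at most $\lambda$, by Lemma~\ref{lem:poly}(a) and the bound $K(1-s)\le\lambda(1-s)$.

It remains to show that $Q_c\le e(b)$. For $b=1$ this follows from $\lambda\le e(1)$, so let $b<1$. If $c\Delta\le1$, it follows from \eqref{eq:small}, because $cK(s)\ge s$. If $c\Delta\ge1$, then $c>1/(1-s)$. Hence $c=s/K(s)$ and $K(s)<s(1-s)$, so \eqref{eq:large} and Lemma~\ref{lem:poly}(b) give the claim.
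\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Write $s=s(t)$, which does not depend on the voter, and $H_v=\int_{B_v(I_t)}h$. Define
\[
\bigl(\Phi_v(t),\Gamma_v(t)\bigr)=
\begin{cases}
(0,\ 0)&\text{if }s=0,\\[2pt]
\bigl(c_1(s)H_v,\ \ c_2(s)H_v+\frac12h(u_v^*)\bigr)&\text{if }0<s<1,\\[2pt]
\bigl(h(u_v^*),\ \ \frac32h(u_v^*)\bigr)&\text{if }s=1.
\end{cases}
\]
These depend on $t$ only through $I_t$, and they vanish once $I_t=C$. Their averages over voters are nonpositive by Proposition~\ref{prop:stable}.

Let $a=a_v(t)$ and $b=a_v(t-r)$. By Lemma~\ref{lem:line}, $a\le s\le b$ and $a\le u_v^*$. Also, $b=1$ if $t<r$, and $b\le u_v^*$ if $t\ge r$.

\emph{Case $s=0$.} Here $a=0$, so both left sides are zero. Both right sides are nonnegative, since $\psi\le1<2\lambda$.

\emph{Case $0<s<1$.} By Lemma~\ref{lem:line}(b), the set $B_v(I_t)$ consists of $[b,1)$ and a subset of $[a,b)$ of measure $b-s$. As $h$ is increasing, its integral over this subset is at least its integral over $[a,a+b-s)$. So $H_v\ge T$, and Lemma~\ref{lem:scalar} together with $M\le e$ gives
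\[
a+M(a)\le c_1(s)H_v+M(b)
\qquad\text{and}\qquad
a+M(a)\le c_2(s)H_v+\tfrac12h(b).
\]
The former is \eqref{eq:first}. In the latter, if $t\ge r$, then $\frac12h(b)\le\frac12h(u_v^*)$. If $t<r$, then $\frac12h(b)=\lambda\le\frac12h(u_v^*)+\lambda-\frac12\psi(u_v^*)$. Either way we obtain \eqref{eq:second}.

\emph{Case $s=1$.} Here $b=1$, and
\[
a+M(a)=\lambda+\psi(a)\le\lambda+\psi(u_v^*).
\]
Since $\psi\le h$ and $M(1)=\lambda$, this gives \eqref{eq:first}. It also gives \eqref{eq:second} when $t<r$. When $t\ge r$, we have $u_v^*\ge b=1$, and so $a+M(a)\le1+\lambda\le3\lambda=\frac32h(u_v^*)$.
\end{proof}

\section{Combining the Thresholds}\label{sec:combine}

We now integrate the inequalities of Proposition~\ref{prop:single}. Since $M(a_v(t))=0$ for large $t$, the two terms involving $M$ in \eqref{eq:first} telescope. For every $\tau\ge0$ and $r\ge2\delta_v$, we get
\begin{equation}\label{eq:telescope}
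\int_\tau^\infty a_v(t)\dif t\le\int_\tau^\infty\Phi_v(t)\dif t+\int_{\tau-r}^{\tau}M(a_v(t))\dif t.
\end{equation}

\subsection{Warm-up: Distortion \texorpdfstring{$13/6$}{13/6} for the Average}

Take $\tau=0$ and $r=2\delta_v$. For $t<0$ we have $M(a_v(t))=\lambda$, so Lemma~\ref{lem:line}(a) and \eqref{eq:telescope} give
\[
\E_{j\sim p}d(v,j)\le\delta_v+\int_0^\infty a_v(t)\dif t\le(1+2\lambda)\delta_v+\int_0^\infty\Phi_v(t)\dif t.
\]
The last term has a nonpositive average over voters. Thus the distortion is at most $1+2\lambda=13/6$.

\subsection{All Convex Costs}

The general case starts \eqref{eq:telescope} at a positive threshold and uses \eqref{eq:second} to absorb the boundary term.

\begin{proposition}\label{prop:hinge}
For every $\theta\ge0$,
\[
\E_v\E_{j\sim p}\bigl(d(v,j)-\theta\bigr)_+\le(1-\lambda)\E_v(\delta_v-\theta)_++\lambda\E_v(3\delta_v-\theta)_+.
\]
\end{proposition}

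\begin{proof}
Let $z=2\theta/3$. The total correction for voter $v$ is
\[
Z_v=\int_z^{3z}\Gamma_v(t)\dif t+\int_{3z}^\infty\Phi_v(t)\dif t.
\]
The ranges of integration are the same for all voters, so $\E_vZ_v\le0$.

Fix a voter $v$ and write $a(t)=a_v(t)$. Set
\[
\delta=\max\{\delta_v,\theta/3\},\qquad r=2\delta,\qquad t_0=(\theta-\delta)_+,\qquad w=\min\{r,3z\}-z.
\]
Then $r\ge2\delta_v$ and $r\ge z$, so $0\le w\le2z$. Checking the cases $\delta\le\theta$ and $\delta>\theta$ shows that
\begin{equation}\label{eq:lengths}
z-t_0=\frac w2
\qquad\text{and}\qquad
\frac{3w}2+(r-3z)_+=r-t_0=(3\delta-\theta)-(\delta-\theta)_+.
\end{equation}

For $t\ge0$, Lemma~\ref{lem:line}(a) gives $\Pr_{j\sim p}[d(v,j)>\delta+t]\le a(t)$. For $t<0$ this bound is trivial. Hence
\begin{equation}\label{eq:tail}
\E_{j\sim p}\bigl(d(v,j)-\theta\bigr)_+\le\int_{\theta-\delta}^\infty a(t)\dif t=(\delta-\theta)_++\int_{t_0}^\infty a(t)\dif t.
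\end{equation}
We split the last integral at $z$ and $3z$.

\emph{Low thresholds.} The interval $[t_0,z)$ has length $w/2$, and $a(t)\le u_v^*$ on it. So
\begin{equation}\label{eq:low}
\int_{t_0}^za(t)\dif t\le\frac w2\,u_v^*.
\end{equation}

\emph{Middle thresholds.} The thresholds $t\in[z,3z)$ with $t<r$ form an interval of length $w$. Integrating \eqref{eq:second} gives
\begin{equation}\label{eq:middle}
\int_z^{3z}a(t)\dif t\le\int_z^{3z}\Gamma_v(t)\dif t-\int_z^{3z}M(a(t))\dif t+w\lambda-\frac w2\,\psi(u_v^*).
\end{equation}

\emph{High thresholds.} Apply \eqref{eq:telescope} with $\tau=3z$, and consider the interval $[3z-r,3z)$ of the boundary term. Its negative part has length $(r-3z)_+$, and $M(a(t))=\lambda$ there. Its intersection with $[0,z)$ has length $(w-z)_+\le w/2$, and $M(a(t))\le M(u_v^*)$ there. The rest lies in $[z,3z)$. Since $M\ge0$, we obtain
\begin{equation}\label{eq:high}
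\int_{3z}^\infty a(t)\dif t\le\int_{3z}^\infty\Phi_v(t)\dif t+\lambda(r-3z)_++\frac w2\,M(u_v^*)+\int_z^{3z}M(a(t))\dif t.
\end{equation}

Add \eqref{eq:low}, \eqref{eq:middle}, and \eqref{eq:high}. The integrals of $M(a(t))$ cancel. The position of the benchmark also drops out, because $u_v^*+M(u_v^*)-\psi(u_v^*)=\lambda$. What remains is
\[
\int_{t_0}^\infty a(t)\dif t\le Z_v+\lambda\Bigl(\frac{3w}2+(r-3z)_+\Bigr).
\]
Together with \eqref{eq:lengths} and \eqref{eq:tail}, this yields
\[
\E_{j\sim p}\bigl(d(v,j)-\theta\bigr)_+\le(1-\lambda)(\delta-\theta)_++\lambda(3\delta-\theta)+Z_v.
\]
By the definition of $\delta$, we have $(\delta-\theta)_+=(\delta_v-\theta)_+$ and $3\delta-\theta=(3\delta_v-\theta)_+$. Averaging over voters completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a stable lottery, which exists by Proposition~\ref{prop:stable} and depends only on the rankings. Inequality \eqref{eq:main} evaluates $\varphi$ at finitely many points. Interpolate $\varphi$ linearly between these points and $0$. Since $\varphi$ is convex and nondecreasing, the interpolant has the form
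\[
y\mapsto\varphi(0)+\sum_l\beta_l\,(y-\theta_l)_+
\qquad\text{with }\beta_l,\theta_l\ge0.
\]
The constant contributes equally to both sides of \eqref{eq:main}, and Proposition~\ref{prop:hinge} handles each remaining term.
\end{proof}

\subsection{Norms and the Fairness Ratio}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
The rule is the One-or-Eight Lottery. Theorem~\ref{thm:main} with $\varphi(y)=y^q$ gives
\[
\E_{j\sim p}\|d_j\|_q^q\le\frac{5+7\cdot3^q}{12}\,\|d_i\|_q^q.
\]
Part (a) follows by Jensen's inequality.

For (b), note that $\Top_k(y)\le k\theta+\sum_v(y_v-\theta)_+$ for every $\theta$, with equality when $\theta$ is the $k$th largest entry of $y$. Let $\eta$ be the $k$th largest of the values $\delta_v$. Proposition~\ref{prop:hinge} with $\theta=3\eta$ gives
\[
\E_{j\sim p}\Top_k(d_j)\le3k\eta+\sum_v(3\delta_v-3\eta)_+=3\Top_k(d_i).
\]
With $\theta=\eta$, and using $(3\delta_v-\eta)_+\le(\delta_v-\eta)_++2\delta_v$, it gives
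\[
\E_{j\sim p}\Top_k(d_j)\le\Top_k(d_i)+2\lambda\sum_v\delta_v\le\Bigl(1+\frac{7n}{6k}\Bigr)\Top_k(d_i).\qedhere
\]
\end{proof}

\section{Discussion}

We have shown that a rule can be close to optimal for the average cost while controlling every convex nondecreasing function of the voters' distances. Several questions remain.

\begin{itemize}
\item The best weight on the last term of \eqref{eq:main} lies between $0.5563$ and $7/12$. Is it determined by the average cost alone? If so, the extension to all convex costs would come at no loss.
\item For the $\ell_2$ norm, the optimal distortion lies between $\sqrt5$ and $\sqrt{17/3}$. A rule designed for this one norm may come closer to the lower bound.
\item Our bounds hold against every benchmark, so the factor $3$ extends to nonnegative combinations of the norms $\Top_k$. We do not prove it for $\E_{j\sim p}N(d_j)$ with an arbitrary monotone symmetric norm $N$. What is the best factor for all such norms, among rules that are nearly optimal for the average?
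\end{itemize}

\appendix

\section{Lower Bounds}\label{app:lb}

We use the $(1,3)$-metrics of \cite{CR22}. Given an election and a candidate $i$, set $d(v,j)=3$ if $i\succ_vj$, and $d(v,j)=1$ otherwise. Extend $d$ by shortest paths in the complete bipartite graph between $V$ and $C$. An indirect path from a voter to a candidate has at least three edges, so the extension preserves the given distances. The metric is consistent with the election, and $d_i$ is the all-ones vector.

\begin{proposition}
Let $1\le q<\infty$. Every voting rule has distortion at least $\bigl(\frac{1+3^q}2\bigr)^{1/q}$ for $\ell_q$. For even $n$, it has distortion at least $\min\{3,1+\frac nk\}$ for $\Top_k$. Every deterministic rule has distortion at least $3$ for $\ell_q$.
\end{proposition}

\begin{proof}
Let half of the voters share one ranking, and let the other half have the reverse ranking. Choose $i$ with $p_i\le1/m$, and use its $(1,3)$-metric. For every $j\ne i$, half of the entries of $d_j$ are $1$ and half are $3$. The first two bounds follow as $m\to\infty$.

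For the last bound, let the voters hold the $m$ cyclic shifts of one ranking. Whichever candidate $j$ wins, some $i$ is preferred to $j$ by $m-1$ voters. The $(1,3)$-metric of $i$ then gives a ratio of at least $3(1-1/m)^{1/q}$.
\end{proof}

The ratio of our upper bound for $\ell_q$ to this lower bound is $\exp(F(q)/q)$, where
\[
F(q)=\ln\Bigl(1+\frac16\tanh\frac{q\ln3}2\Bigr).
\]
The function $F$ is concave on $[0,\infty)$ and $F(0)=0$. So over $q\ge1$ the ratio is largest at $q=1$, where it equals $13/12$.

Finally, we show that a good guarantee for the average does not by itself imply Corollary~\ref{cor:norms}.

\begin{proposition}\label{prop:example}
There are an election and a lottery whose distortion is at most $2.07$ for the average, but greater than $3$ for $\Top_1$ and for $\ell_q$ with all sufficiently large $q$.
\end{proposition}

\begin{proof}
Take two voters with rankings $B\succ A\succ X\succ Y$ and $Y\succ A\succ B\succ X$. Elect $X$ with probability $0.01$, and otherwise run Random Dictatorship, which has distortion at most $3-2/n=2$ \cite{AP17}.

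If one of the two voters prefers $j$ to $k$, the triangle inequality gives $\|d_j\|_1\le3\|d_k\|_1$. So $Y$ costs at most $3$ times the optimum, and $X$ at most $9$ times the optimum. The distortion for the average is at most $0.99\cdot2+0.01\cdot9=2.07$.

Now place $X,B,A,Y$ at the points $-4,-2,0,2$ of the real line, and the two voters at $-1$ and $1$. This metric is consistent with the rankings. The maximum cost is $1$ for $A$, while its expectation under the lottery is $0.99\cdot3+0.01\cdot5=3.02$. The claim for $\ell_q$ follows by letting $q\to\infty$.
\end{proof}

\section{Proofs of the Polynomial Inequalities}\label{app:poly}

This section proves Lemma~\ref{lem:poly}. Let $G(s)=1+s+\dots+s^7$, so that
\begin{equation}\label{eq:KG}
12K(s)=s(7-6s-s^8)=s(1-s)\bigl(6+G(s)\bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poly}(a)]
Dropping the term of degree nine gives $12K(1-s)\le(1-s)(1+6s)$. By \eqref{eq:KG}, it is enough to show that $12(1+6s)\le7(6+G(s))$, that is,
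\[
f(s):=7G(s)-72s+30\ge0.
\]
We have $G(\frac34)=3.599\ldots$ and $G'(\frac34)=10.126\ldots$, so $f(\frac34)>1$ and $|f'(\frac34)|<\frac43$. As $f$ is convex on $[0,1]$, it follows that $f(s)\ge1-\frac43|s-\frac34|\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}(b)]
We first show that for $0\le b\le1$,
\begin{equation}\label{eq:quartic}
12b-7+\tfrac92b^8\le\tfrac{19}2b^4.
\end{equation}
Let $y=b^4$. Suppose that $y\ge\frac49$. Since $4b\le y+3$, the left side minus the right side is at most
\[
\tfrac92y^2-\tfrac{13}2y+2=\tfrac12(9y-4)(y-1)\le0.
\]
Suppose instead that $y\le\frac49$. Then $\frac92y^2\le2y$, so it is enough that $\frac{15}2b^4-12b+7\ge0$. This polynomial is minimized at $b_0=(2/5)^{1/3}$, with value $7-9b_0$. The value is positive because $(7/9)^3>2/5$. This proves \eqref{eq:quartic}.

Next,
\[
12\bigl(K(b-s)-K(b)\bigr)=s(12b-7-6s)+b^9-(b-s)^9\le s(12b-7-6s)+b^8.
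\]
We must show that this is at most $12K(s)e(b)/s=\frac34(7-6s-s^8)b^8$. After rearranging, it suffices to prove
\begin{equation}\label{eq:goalb}
s\bigl(12b-7+\tfrac92b^8-6s\bigr)\le\bigl(\tfrac{17}4-\tfrac34s^8\bigr)b^8.
\end{equation}
By \eqref{eq:quartic}, the left side is at most $s(\frac{19}2b^4-6s)\le\frac{361}{96}b^8$.

The hypothesis $K(s)\le s(1-s)$ means that $G(s)\le6$. The AM--GM inequality gives $G(s)\ge8s^{7/2}$, so $s^8\le s^7\le\frac9{16}$. The right side of \eqref{eq:goalb} is therefore at least $\frac{245}{64}b^8$. Since $\frac{361}{96}<3.8<\frac{245}{64}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}(c)]
Note that $K(b-s)-K(b)=\int_0^sh(b-y)\dif y$ and that $2\lambda+h(s)\ge\lambda$. If $h(b)\le0$, the integral is at most $s\,h(b)\le0$. The left side of (c) is then at most $\lambda s\,h(b)\le K(s)h(b)$. So assume that $h(b)>0$.

\emph{Reduction to $b=1$.} A direct calculation gives
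\[
h'(u)^2-h(u)h''(u)=\tfrac12\bigl(2+49u^6+9u^{14}-60u^7\bigr).
\]
This is nonnegative by the weighted AM--GM inequality, since $2+49+9=60$ and $49\cdot6+9\cdot14=60\cdot7$. Thus $h$ is log-concave on the interval where it is positive. We claim that for $0\le y\le s$,
\[
h(b-y)\le\frac{h(b)}{h(1)}\,h(1-y).
\]
If $h(b-y)>0$, this follows from log-concavity. Otherwise, it follows from $0<h(b)/h(1)\le1$ and $h(b-y)\le h(1-y)$. Integrating over $y$ gives $K(b-s)-K(b)\le h(b)K(1-s)/(2\lambda)$.

It remains to show that $(2\lambda+h(s))K(1-s)\le2\lambda K(s)$. By \eqref{eq:KG}, this is equivalent to
\begin{equation}\label{eq:goalc}
(7+12s+9s^8)\bigl(6+G(1-s)\bigr)\le14\bigl(6+G(s)\bigr).
\end{equation}
We bound $G(1-s)=(1-(1-s)^8)/s$ in two ways.

\emph{Case $s\le\frac29$.} Taylor's theorem gives $(1-s)^8\ge1-8s+28s^2-56s^3$. Hence $6+G(1-s)\le14(1-2s+4s^2)$. Since $1-2s+4s^2\le1$ in this range, the left side of \eqref{eq:goalc} is at most
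\[
14\bigl(7-2s+4s^2+48s^3+9s^8\bigr).
\]
The right side is at least $14(7+s+s^2+s^3+s^4)$. The difference between these two bounds is
\[
14\bigl(s(3-3s-47s^2)+s^4(1-9s^4)\bigr).
\]
This is nonnegative, because $9s^4\le1$ and $3-3s-47s^2$ decreases to $\frac1{81}$ at $s=\frac29$.

\emph{Case $s\ge\frac29$.} Use $G(1-s)\le1/s$. The right side of \eqref{eq:goalc} minus the left side is at least
\begin{align*}
&44-\frac7s-58s+14(s^2+s^3+s^4+s^5+s^6)+5s^7-54s^8\\
&\qquad=\frac{1-s}s\Bigl[(-7+37s-21s^2-7s^3)+7s^4+21s^5+35s^6+49s^7+54s^8\Bigr].
\end{align*}
The cubic in parentheses is concave on $[\frac29,1]$. It equals $\frac{79}{729}$ at $s=\frac29$ and $2$ at $s=1$, so it is positive on this interval. This proves \eqref{eq:goalc}.
\end{proof}

\end{document}
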